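# Near-linear Regret and the Critical Quantile Level of BUCRL

Claude

*Autonomous unpublished manuscript*

**Abstract.** BUCRL, due to Tossou, Dimitrakakis and Basu, learns an unknown Markov Decision Process (MDP) with $S$ states, $A$ actions and diameter $D$ by planning with upper quantiles of Beta posteriors. At round $t$, the posterior mass above the quantile, which we call the *level*, is of order $1/\ln t$. The algorithm was claimed to have regret $\tilde O(\sqrt{DSAT})$ with probability $1-\delta$. We show that this is false for every $\delta$. For any $\varepsilon>0$, we construct MDPs with two actions and $S,D=O((\ln\ln\ln T)^4)$ on which the regret exceeds $T^{1-\varepsilon}$ with probability tending to one. The same MDPs refute the bound claimed for UCRL-V.

We also locate the critical level. Levels of order $1/(\ln t\,(\ln\ln t)^\kappa)$ fail for every $0\le\kappa<1$, even after division by any polynomial in $S$, $A$ and $1/\delta$. At $\kappa=1$, a polynomial factor suffices for regret of order $\sqrt{T\ln\ln T}$. In particular, a level can pass the union bound over all episodes and still fail, because an MDP can make the learner end an episode exactly when its estimate is most misleading.

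## 1 Introduction

An optimistic learner must decide how much probability to leave outside its confidence bounds. Leaving more reduces exploration, but risks discarding the best action for good. BUCRL [1] takes an aggressive position: it uses exact posterior quantiles, at a level comparable to the inverse of its number of episodes. We determine how far this choice can be pushed.

**Problem Formulation.** In state $s_t$, the learner selects one of $A$ actions $a_t$. It observes a reward in $[0,1]$ with mean $r(s_t,a_t)$ and a next state drawn from $p(\cdot|s_t,a_t)$. Both distributions are unknown.

**Definition 1 (Diameter).** The diameter $D$ is the maximum, over states $s\neq s'$, of the least expected time in which a policy can reach $s'$ from $s$. The MDP is *communicating* if $D<\infty$. For a single state we put $D=1$.

With $V^*$ the optimal long-run average reward, let
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^*-r(s_t,a_t)\big).$$
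By Azuma's inequality, our results also hold with realized rewards in place of their means.

**Related Work.** Jaksch, Ortner and Auer [3] proved the lower bound $\Omega(\sqrt{DSAT})$. Matching upper bounds were claimed for UCRL-V [2] and, by the same proof, for BUCRL [1], which extends Bayes-UCB [8] to MDPs. Other algorithms are now known to attain this rate for large $T$, up to logarithms [4, 5, 6]. These results do not decide the claims of [1, 2], and we know of no earlier counterexample to either. In episodic MDPs, levels that depend on visit counts can remove the logarithms from the leading term of the expected regret [7]. We consider levels that depend on time, as in [1].

The closest negative results concern bandits. Salomon, Audibert and El Alaoui [9] obtain regret lower bounds from the abandonment of an underestimated arm, and study exploration rates down to order $\ln\ln t$; see also [10]. We use the same final cause of regret. Their algorithms, however, inspect the data after every sample.

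Inspecting a Gaussian test of level $\alpha$ at all sample sizes up to $N$ classically inflates its error to order $\alpha\ln(1/\alpha)\ln N$ [11, 12]. It is also known that an experimenter can inflate the error by timing a few inspections according to the data [13]. We show that a stationary MDP can force such timing on a learner with only $O(SA\ln T)$ episodes, and so produce nearly the full inflation.

**Our Contributions.**

- We disprove Theorem 1 of [1] and Theorem 1 of [2]. The counterexample applies to the published planner and to every tie-breaking rule.
- We show that the critical level is $1/(\ln t\,\ln\ln t)$, up to factors polynomial in $S$, $A$, $1/\delta$ and $\ln\ln\ln t$.
- We bound the probability that a Beta quantile fails at some sample size, explicitly and uniformly in the Bernoulli mean.

Section 2 states the results, Section 3 discusses their limits, and the appendix contains the proofs.

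## 2 Algorithms Description and Analysis

**Quantiles.** For integers $0\le m<n$, let $U_\alpha(m,n)$ be the $(1-\alpha)$-quantile of $\mathrm{Beta}(m+1,n-m)$, and let $U_\alpha(n,n)=1$. Write $N(s,a)$ for the number of plays of $(s,a)$, and $N(s,a,E)$ for the number that led into the set $E$. Write $\mathrm{sp}(u)=\max u-\min u$.

Given reward levels $\alpha_t$ and transition levels $\alpha'_t$, an episode of BUCRL that starts at round $t$ has three steps.

1. Set $\hat r(s,a)=U_{\alpha_t}(m,N(s,a))$, where $m$ is the sum of the rewards of $(s,a)$ after randomized rounding to $\{0,1\}$.
2. Iterate the operator $\mathcal Tu(s)=\max_aQ_u(s,a)$, where
$$Q_u(s,a)=\hat r(s,a)+\min u+\int_{\min u}^{\max u}U_{\alpha_t'}\big(N(s,a,\{u>y\}),N(s,a)\big)\,dy. \tag{1}$$
Stop when $\mathrm{sp}(\mathcal Tu-u)\le t^{-1/2}$, and take a policy $\pi$ greedy for $Q_u$.
3. Follow $\pi$ until $\sum_{s,a}\nu(s,a)/\max\{1,N(s,a)\}\ge1$. Here $\nu$ counts plays within the episode, and $N$ is evaluated at its start.

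Step 2 is Algorithm 2 of [2]: it sorts the states by $u$ and gives each top segment its upper bound as probability. It terminates because $U_\alpha(0,n)>0$ makes $\mathcal T$ a span contraction. Our proofs apply to every $u$ that meets the stopping condition.

The published levels are $\alpha_t=\delta/(4SA\ln 2t)$ and $\alpha_t'=\alpha_t/(2S)$. UCRL-V uses $\ln t$ in place of $\ln 2t$. On binary data, with $\bar x=m/n$, it replaces $U_\alpha$ by
$$U^{\rm V}_\alpha(m,n)=\min\Big\{1,\ \bar x+\sqrt{\tfrac{2\bar x(1-\bar x)\ln(2/\alpha)}n}+\tfrac{7\ln(2/\alpha)}{3(n-1)}\Big\},$$
read as $1$ for $n\le1$.

**Theorem 1 (Lower Bound on the Regret).** *Fix $\varepsilon\in(0,1/2)$. For all large $T$ there is an MDP $M_T$ with $A=2$, $S=O((\ln\ln\ln T)^4)$ and $D\le3S$ that has the following property.*

*Let $\alpha_t,\alpha'_t\in[1/T,1/4]$, for $2\le t\le T$, be levels that may depend on $T$. Suppose that $\alpha_t$ is nonincreasing, that $\alpha_t\ln^2(2t)$ is nondecreasing, and that*
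$$\frac{(\ln\ln\ln T)^2}{\ln T\,\ln\ln T}\le\alpha_T\le\frac1{\ln T}.$$
*Then BUCRL run on $M_T$ satisfies*
$$\mathbb P\big(\mathrm{Regret}(T)\ge T^{1-\varepsilon}\big)\to1\qquad(T\to\infty).$$
*The same holds for UCRL-V with its published levels and any fixed $\delta\in(0,1)$.*

The published levels of BUCRL satisfy the hypotheses, while the bounds claimed in [1, 2] equal $T^{1/2+o(1)}$ on $M_T$. More generally, the hypotheses hold for
$$\alpha_t=\alpha'_t=\frac1{\Gamma\,\ln(2t)\,(\ln\ln16t)^\kappa} \tag{2}$$
whenever $0\le\kappa<1$, $\delta$ is fixed, and $\Gamma\ge4$ is bounded by a polynomial in $S$, $A$ and $1/\delta$.

They also hold for the constant levels $\alpha=1/(\ln T\sqrt{\ln\ln T})$ and $\alpha'=1/T$. For these, the sum of the nominal error probabilities over all episodes, pairs and subsets of states tends to zero. This identifies a gap in [1]: its Lemma 1 gives coverage at a fixed sample size, but the sample sizes at which episodes start depend on the data.

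**Theorem 2 (Upper Bound at the Critical Level).** *Run BUCRL with the levels (2), where $\kappa=1$ and $\Gamma=(32S^3/\delta)^2$. For every communicating MDP and every $T\ge2$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le CD\sqrt{SAT\Big(S+\ln\frac{SA\ln 2T}{\delta}\Big)},$$
*where $C$ is an absolute constant.*

**The MDP.** Put $\gamma=\varepsilon/5$, $\ell=\ln T$, $L=\ln\ell$ and
$$q=\Delta=T^{-2\gamma},\qquad \rho=\frac{8\ln(1/\gamma)}L,\qquad\rho_j=1.1^j\rho .$$
Let $K$ be the least integer with $\rho_K\ge1/2$, so that $K\asymp\ln L$. Let $R=K^3$.

The initial state is $o$. The states $\iota$, $e_0,\dots,e_K$ and $d_0,\dots,d_K$ are called *ports*. Set $c_{e_j}=(R/\rho_j)^2$, $c_{d_0}=1$, and $c_{d_j}=1/\ell$ for $j\ge1$.

| State | Action 1 | Action 2 |
|---|---|---|
| hub $o$ | reward 0; to each port $s\ne\iota$ with probability $qc_s$, otherwise to $\iota$ | reward 0; to $o$ with probability $1/2$, otherwise to a uniform port |
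| idle port $\iota$ | reward 1; to $o$ | reward 0; same successor |
| entry $e_j$, $0\le j\le K$ | reward 1; to $y_{j,1}$ | reward 0; same successor |
| gate $d_0$ | reward 1; to $x$ | reward 1; to $o$ |
| sensor $d_j$, $1\le j\le K$ | reward 1; to $x$ | reward 1; to $y_{j,1}$ |
| target $x$ | reward $\mathrm{Bern}(\frac12+\Delta)$; to $y_{0,1}$ | reward 0; same successor |
| chain state $y_{j,i}$, $0\le j\le K$, $1\le i\le R$ | reward $\mathrm{Bern}(\frac12)$; to $y_{j,i+1}$, or to $o$ if $i=R$ | reward 0; same successor |

Thus $S=3+(K+1)(R+2)$. Repeating action 2 at the hub gives $D\le(2K+5)(R+4)\le3S$. Let $M_T^0$ be the same MDP with $\Delta=0$. Theorem 1 follows by a coupling from the next statement.

**Proposition 1 (The Target Is Abandoned).** *Under the hypotheses of Theorem 1, with probability tending to one, the algorithm plays $(x,1)$ at most $4T^\gamma$ times in $T$ rounds on $M^0_T$.*

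*Proof Sketch.* As the count of $(x,1)$ grows, its upper bound occasionally dips below $1/2$. A dip lasts only while the count changes by a fraction of order $1/L$, so ordinary episodes would usually step over it.

Sensor $j$ switches to action 2 when the margin above $1/2$ has fallen to about a fraction $\rho_j$ of its usual size. That action has seldom been played, so the doubling rule makes the episodes short. Successive sensors keep each episode shorter than the remaining distance to the dip, and one episode ends inside it.

The gate then closes. The slow decrease of $\alpha_t$ cannot reopen it, because the value of $x$ includes the bonus of chain $0$, which decreases faster. ∎

Theorem 2 rests on a time-uniform replacement for Lemma 1 of [1].

**Proposition 2 (Time-uniform Coverage of Beta Quantiles).** *Let $X_n$ be the partial sums of independent $\mathrm{Bern}(\mu)$ variables. For $\alpha\le1/4$ and $N\geq1$,*
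$$\mathbb P\big(\exists n\le N:\ U_\alpha(X_n,n)<\mu\big)\le4\alpha\big(2\ln(1/\alpha)+3\big)\ln(N+1).$$

*Proof Sketch.* We use Robbins' method of mixtures [14]. De Moivre's identity converts the exact binomial tail into a lower bound on the mixture martingale. ∎

## 3 Conclusion

The level of BUCRL can be as large as order $1/(\ln t\,\ln\ln t)$, and the exponent of $\ln\ln t$ cannot be lowered. The published level is on the wrong side of this threshold.

The counterexample is asymptotic and needs horizons far beyond simulation, so it does not contradict the experiments of [1]. Its number of states grows with $T$, and the threshold for a fixed number of states remains open. Theorem 2 is not optimized in $D$ and $S$.

## A Proofs

The doubling rule gives $\nu(s,a)\le\max\{1,N(s,a)\}$. Since $\log_2(1+y)\ge y$ on $[0,1]$, each completed episode raises $\sum_{N(s,a)>0}\log_2(2N(s,a))$ by at least one. By concavity, the number of episodes is at most
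$$1+SA\log_2\big(1+2T/(SA)\big). \tag{3}$$

### A.1 Proof of Theorem 1

Couple $M_T$ and $M_T^0$ so that the first $\lfloor4T^\gamma\rfloor$ rewards of $(x,1)$ agree with probability at least $1-4T^\gamma\Delta$, and all other outcomes agree. By Proposition 1, the two trajectories coincide with probability $1-o(1)$.

Let $h=1/2$ on ports and $h=0$ elsewhere. In $M_T^0$,
$$r(s,a)+p(\cdot|s,a)\cdot h-h(s)\le\tfrac12,$$
with equality for action 1. By Azuma's inequality and the coupling, $\sum_tr(s_t,a_t)\le T/2+O(\sqrt{T\ell})$ in $M_T$ with probability $1-o(1)$.

Playing action 1 everywhere visits $x$ with frequency at least $q/3$, so $V^*\ge\frac12+q\Delta/3$. The regret is therefore at least $T^{1-4\gamma}/3-O(\sqrt{T\ell})\ge T^{1-\varepsilon}$. ∎

### A.2 Proof of Proposition 1

Throughout, $T\to\infty$. Constants may depend on $\varepsilon$ and $\delta$, and $\tilde O$ hides powers of $\ell$. Put
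$$n_0=e^{L^2},\qquad\zeta=1/(KL).$$
Every fixed power of $\ell$ is $n_0^{o(1)}$. By (3), there are at most $\ell^2$ episodes.

With $\Phi$ the standard normal distribution function, let $z_t=\Phi^{-1}(1-\alpha_t)$ for BUCRL and $z_t=\sqrt{2\ln(2/\alpha_t)}$ for UCRL-V. Let $z=z_T$. We write $U$ for any upper bound used by the algorithm, and $U^{(t)}$ for its reward bound at round $t$.

**Lemma 1 (Properties of the bounds).**

- **(a)** For $n\ge1$, we have $\max\{\frac mn,\frac1{2n}\}\le U(m,n)\le\frac mn+\frac\ell{\sqrt n}$ and $U(0,n)\le\frac\ell n$. Also $U_\alpha^{\rm V}\ge U_\alpha$.
- **(b)** If $n\ge\ell^6$ and $|m-n/2|\le\ell\sqrt n$, then $U^{(t)}(m,n)=\frac mn+\frac{z_t}{2\sqrt n}+O(\frac\ell n)$.
- **(c)** We have $z^2\sim2L$, $\ \ell e^{-z^2/2}=O(z)$, and $\ell ze^{-z^2/2}/\ln L\to\infty$.
- **(d)** For $1/q\le t\le t'\le T$, we have $z(1-\rho/8)\le z_t\le z_{t'}\le z$. If also $t'\le3t$, then $z_{t'}-z_t=O(1/\ell)$.

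*Proof.* (a) For BUCRL, use Fact 1, Hoeffding's inequality and $U_\alpha(0,n)=1-\alpha^{1/n}$. With $\bar x=m/n$ and $d=U_\alpha-\bar x$, Chernoff's bound gives
$$\ln(1/\alpha)\ge n\,\mathrm{kl}(\bar x,\bar x+d)\ge\frac{nd^2}{2(\bar x(1-\bar x)+d)}.$$
Solving for $d$ shows $U_\alpha\le U_\alpha^{\rm V}$. The upper bounds for UCRL-V follow from its formula.

(b) For BUCRL, Fact 1 gives $y\in[\frac mn,\frac{m+1}n]$ with $y<U^{(t)}$ and $2n\,\mathrm{kl}(y,U^{(t)})=z_t^2$. Both arguments are $\frac12+O(\ell/\sqrt n)$, so $\mathrm{kl}(y,U^{(t)})=2(U^{(t)}-y)^2(1+O(\ell^2/n))$. For UCRL-V, expand the formula.

(c) We have $e^{-z^2/2}\asymp z\alpha_T$ for BUCRL, and $e^{-z^2/2}=\delta/(16S\ell)$ for UCRL-V. Use the hypothesis on $\alpha_T$ and $S=O(\ln^4L)$.

(d) In both cases $z_t(z_{t'}-z_t)\le\ln(\alpha_t/\alpha_{t'})\le2\ln(\ln t'/\ln t)$. The last expression is at most $2\ln(1/(2\gamma))$, and $z_t^2\sim2L$. ∎

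#### Step 1: Events on the samples

Draw in advance the first $T$ outcomes of each pair. Call $x$ and the chain states *noisy*. For noisy $s$, let $X_s(m)$ be the sum of the first $m$ rewards of $(s,1)$. Using Fact 2, couple the walks $m-2X_s(m)$ with independent Brownian motions $B_s$. Define
$$\xi(m)=\frac{B_x(m)}{\sqrt m},\qquad\xi_j(m)=\frac{\sum_{i=1}^RB_{y_{j,i}}(m)}{\sqrt{Rm}},\qquad v(m)=1-\frac{\xi(m)}z.$$

**Lemma 2.** *There is a constant $H$ such that, for every constant $H'>0$, the following hold together with probability $1-o(1)$.*

**(E1)** In any stretch of consecutive outcomes of either hub action, a state with expected count $\mu$ occurs $\mu\pm\ell^2(1+\sqrt\mu)$ times. In every initial stretch of outcomes of $(o,1)$, the frequency of $\iota$ is at least $1-\sqrt q$.

**(E2)** For noisy $s$ and integers $0\le m,m'\le T$,
$$|m-2X_s(m)-B_s(m)|\le\ell^2,\qquad|B_s(m)-B_s(m')|\le\ell\sqrt{|m-m'|}.$$
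Moreover, $|\xi|\le 2z$ and $|\xi_j|\le2z$ on $[1,T]$.

**(E3)** For noisy $s$, $m\le\ell n_0$ and $t\ge1/q$, we have $U^{(t)}(X_s(m),m)\ge\frac12+n_0^{-0.55}$.

**(E4)** Suppose $n\in[n_0,T^\gamma]$ and $\xi(n)\ge z(1-\rho/8)$. Then for all $m,m'\in[c_{e_0}n/2,\,4c_{e_0}n]$ with $m'\ge(1+\zeta/2)m$,
$$|\xi_0(m')-\xi_0(m)|\le\tfrac1{10}z\sqrt R\,\ln(m'/m).$$

**(E5)** There is $n^*\in[n_0L^2,T^\gamma/2]$ such that, with $\sigma(m)=1-\sqrt{m/n^*}$,
$$|v(m)-\sigma(m)|\le\frac{\sigma(m)}{100}+\frac HL\quad\text{for }\frac{n^*}{L^2}\le m\le n^*,$$
$$v(m)\le-2\rho\quad\text{for }n^*\le m\le n^*\Big(1+\frac{H'}L\Big).$$

*Proof.* (E1) The first part follows from Bernstein's inequality and a union bound. By the maximal inequality for the reverse martingale of sample means, the second part fails with probability at most $\sqrt q\sum_sc_s\le\ell\sqrt q$.

(E2) Use Fact 2, Gaussian tails, and Fact 3 on $O(\ell)$ dyadic intervals, recalling that $z^2\sim2\ln\ell$.

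(E3) Raising the mean to $\frac12+n_0^{-0.55}$ changes the law of the first $\ell n_0$ rewards by $\tilde O(n_0^{-0.05})$ in total variation. For $t\ge1/q$ we have $\alpha_t=O(1/\ell)$. Under the raised mean, Proposition 2 bounds the failure probability by $O(L^3/\ell)$. Sum over the noisy states.

(E4) By Fact 3, a given dyadic interval contains such an $n$ with probability $O(z^2e^{-z^2/2})$. Divide the corresponding range of $m$ into $O(1/\zeta)$ cells of logarithmic length $\zeta/4$. An admissible interval $[m,m']$ meets at most $12\zeta^{-1}\ln(m'/m)$ cells. It therefore suffices that $\xi_0$ oscillates by at most $z\sqrt R\,\zeta/120$ on each cell.

By scaling and reflection, this fails on a cell with probability $O(e^{-cz^2R\zeta})=O(e^{-cK^2})$, independently of $\xi$. Summing over cells and dyadic intervals, and using Lemma 1(c), gives $O(z^3KL\,e^{-cK^2})=o(1)$.

(E5) Fix a candidate $n^*$ and rescale time so that $n^*=1$. For a Brownian motion $B$ with bridge $\beta(m)=B(m)-mB(1)$, consider three independent events:

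- $z(1+4\rho)\le B(1)\le z(1+5\rho)$;
- $|\beta(m)|\le z(1-m)/300+600/z$ on $[0,1]$, and $|\beta(m)|\le z\sqrt m/200$ on $[L^{-2},1/4]$;
- $B(1+y)-B(1)\ge zy-z\rho$ for $0\le y\le H'/L$.

Since $z^2\rho\asymp1$, the first has probability at least $ce^{-z^2/2}/z$. By Fact 3, the second has probability at least $1-2e^{-4}-o(1)$. Rescaling time by $z^2$ shows that the third has probability bounded away from zero.

For $m\le1$,
$$v(m)-\sigma(m)=-\sqrt m\Big(\frac{B(1)}z-1\Big)-\frac{\beta(m)}{z\sqrt m},$$
and $(1-m)/\sqrt m\le3\sigma(m)$ when $m\ge1/4$. So the three events imply the first inequality of (E5) with $H_0=40\ln(1/\gamma)+1200$ in place of $H$. They imply the second with $-3\rho$ in place of $-2\rho$.

Take candidates in an interval $[b,2b]$ on a geometric grid of ratio $1+4H_0/L$. Their events are disjoint, because $v<0$ at a successful candidate and $v>0$ at all earlier ones. Hence some candidate succeeds with probability at least $cze^{-z^2/2}$.

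Now put $a_i=n_0L^{9i}$. There are $\Omega(\ell/\ln L)$ indices with $a_{i+1}\le T^\gamma$. Let $B^{(i)}$ consist of a fresh Brownian path on $[0,a_i]$, followed by the increments of $B_x$ on $[a_i,a_{i+1}]$. These processes are independent. Apply the previous paragraph to $B^{(i)}$ with $b=a_iL^8$. By Lemma 1(c), one of them succeeds with probability $1-o(1)$.

Also with probability $1-o(1)$, we have $|B^{(i)}(a_i)-B_x(a_i)|\le4z\sqrt{a_i}$ for all $i$. Replacing $B^{(i)}$ by $B_x$ then changes $v$ by at most $4/L^3$ on the relevant range. This proves (E5) with $H=H_0+1$. ∎

The rest of the proof is deterministic. **Assume (E1)–(E5), and suppose for a contradiction that $(x,1)$ is played more than $4T^\gamma$ times.** The constant $H'$ is chosen at the end, and no implied constant below depends on it.

A *look* is the start of an episode. By the doubling rule, some look has $N(x,1)>2T^\gamma$. We consider looks only up to the first such one. At a look, write
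$$n=N(x,1)\le4T^\gamma,\qquad\bar n=\max\{n,n_0\},\qquad w=qN(o,1).$$
We call $n$ the *count*. The *length* of an episode is the increase of $w$ during it.

#### Step 2: What the planner chooses

All states other than $x$ are called *used*, and $x$ is used if $\pi(d_j)=1$ for some $j$. An episode is *informed* if $N(s,\pi(s))\ge\bar n^{2/3}$ at every used state. An episode, and its look, are *regular* if the episode is informed and $w\ge1$. Define
$$Y_j=\sum_{i=1}^R\big(\hat r(y_{j,i},1)-\tfrac12\big),\qquad I=\hat r(x,1)-\tfrac12+Y_0 .$$
Set $\Theta_0=0$, and $\Theta_j=Y_j$ for $j\ge1$.

**Lemma 3.** *In an informed episode, $\pi$ plays action 1 at every used state other than $d_0,\dots,d_K$. In a regular episode, $\pi(d_j)=1$ if $I>\Theta_j+\bar n^{-0.6}$, and $\pi(d_j)=2$ if $I<\Theta_j-\bar n^{-0.6}$.*

*Proof.* Put $\eta=\bar n^{-2/3}$, normalize $u(o)=0$, and let $g=\mathcal Tu(o)$. The stopping condition gives $|\mathcal Tu-u-g|\le t^{-1/2}\le\sqrt\eta$. Evaluating this at a maximum and a minimum of $u$ gives $|g|\le2$.

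For a pair with deterministic successor $s'$, (1) and Lemma 1(a) give
$$0\le Q_u(s,a)-\hat r(s,a)-u(s')\le\mathrm{sp}(u)\,\ell/\max\{1,N(s,a)\}. \tag{4}$$
Hence, at a used state $s\neq o$ with successor $s'$ under $\pi$,
$$u(s)=\hat r(s,\pi(s))-g+u(s')+O\big(t^{-1/2}+\ell\eta\,\mathrm{sp}(u)\big). \tag{5}$$
If $x$ is unused, applying (4) at $x$ and at the gate gives $u(y_{0,1})-3\le u(x)\le\ell\eta\,\mathrm{sp}(u)$. Every used state reaches $o$ within $R+2$ steps. Therefore $\mathrm{sp}(u)=O(R)$, and the error in (5) is $o(R^{-2})$.

Consider a used state other than $o,d_0,\dots,d_K$. If action 2 were chosen there, its value would be at most $u(s')+\tilde O(\eta)$. But $\hat r(s,1)\ge\ell^{-3}/2$, by Lemma 1(a) for $N(s,1)\le\ell^3$ and by (E2) otherwise. So action 1 is chosen.

At the hub, (E1) gives
$$g\ge Q_u(o,1)\ge u(\iota)-\sqrt q\,\mathrm{sp}(u)=1-g-o(1/R).$$
Thus $g\ge\frac12-o(1/R)$. Used noisy states have $\hat r(s,1)\le\frac12+o(1/R)$, so (5) gives $u\le\frac12+o(1)$ at every port. If $\pi(o)=2$, a fraction $\frac12+o(1)$ of the observed successors of $(o,2)$ equal $o$. Then $g=Q_u(o,2)\le\frac14+o(1)$, which is impossible.

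In a regular episode, $t\ge N(o,1)\ge1/q$ and $\sqrt q\le4/\bar n$. Hence $g=u(\iota)+\tilde O(\eta)$, which gives $g=\frac12+\tilde O(\eta)$. It follows that $u(y_{j,1})=Y_j+\tilde O(\eta)$ and $u(x)\ge I-\tilde O(\eta)$. If $x$ is used, then $u(x)=I+\tilde O(\eta)$.

Finally, compare the two actions at $d_j$ using (4). Choosing action 1 forces $I\ge\Theta_j-\tilde O(\eta)$, and choosing action 2 forces $I\le\Theta_j+\tilde O(\eta)$. ∎

A regular episode with $\pi(d_0)=2$ is *closed*. At a look, let $\tau$ be the total length of the earlier closed episodes, and let $m_j$ be the number of visits to $y_{j,1}$.

**Lemma 4.**

**(a)** The irregular episodes that start with $\bar n\le m$ have total length $\tilde O(m^{2/3})$. They contain $\tilde O(m^{2/3})$ plays of $(o,2)$ and visits to states other than $o$ and $\iota$.

**(b)** If $\tau\le\bar n$, then $w=n+\tau+O(\bar n/L^2)$.

**(c)** At a regular look with $n\ge n_0$, we have $w\ge(1-o(1))n$, $\ t\sim2w/q$ and $m_j\sim c_{e_j}w$. Moreover,
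$$Y_j=\frac{R}{2\sqrt{m_j}}\Big(z_t-\frac{\xi_j(m_j)}{\sqrt R}\Big)+O(n^{-0.6})=(1+o(1))\frac{z\rho_j}{2\sqrt w}+O(n^{-0.6}), \tag{6}$$
$$I=\frac{z_t-\xi(n)}{2\sqrt n}+Y_0+O(n^{-0.6}). \tag{7}$$
Changing $n$ by at most $n^{0.7}$ changes the first term of (7) by $O(n^{-0.6})$.

*Proof.* (a) In an uninformed episode, the doubling rule allows at most $m^{2/3}$ visits to some used state. That state is the hub, or lies on the path that $\pi$ follows from some port. By (E1), the hub is therefore visited $\tilde O(m^{2/3})/q$ times if $\pi(o)=1$, and $\tilde O(m^{2/3})$ times if $\pi(o)=2$. An informed irregular episode has $\pi(o)=1$ and length at most one. Apply (E1) again and sum over at most $\ell^2$ episodes.

(b) A regular episode of length $\lambda$ visits each port $s\ne\iota$ a total of $c_s\lambda+\tilde O(1+\sqrt\lambda)$ times. Counting arrivals at $x$ from the gate and from the sensors gives
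$$n=w-\tau+O(Kw/\ell)+\tilde O(\bar n^{2/3}+\sqrt w).$$
This implies (b). It also gives $w\ge(1-o(1))n$ whenever $n\ge n_0$.

(c) The same counting gives the estimates for $t$ and $m_j$, since $c_{e_j}\ge R^2\to\infty$. By (a) and Lemma 3, each $N(y_{j,i},1)$ is within $n^{0.7}$ of $m_j$. By Lemma 1(b) and (E2), a noisy state with $N(s,1)=m\ge n/2$ has
$$\hat r(s,1)-\tfrac12=\frac{z_t\sqrt m-B_s(m)}{2m}+\tilde O(1/m).$$
By (E2), changing $m$ by at most $n^{0.7}$ changes this by $\tilde O(n^{-0.65})$. Summing along each chain gives (6) and (7). ∎

#### Step 3: The gate cannot stay closed for long

**Lemma 5.** *Let $m\in[n_0,T^\gamma]$, and consider a look with count in $[m,m+1]$. Then this look or a later one is regular, has count at most $m+m^{0.7}$, and satisfies $I>-m^{-0.55}$.*

*Proof.* Suppose not. By (6), $\Theta_j\ge-O(m^{-0.6})$. So Lemma 3 makes $x$ unused in every subsequent regular episode that starts with count at most $m+m^{0.7}$. Each such episode visits $x$ at most once, at its first step. Irregular episodes add $\tilde O(m^{2/3})$ visits. The count therefore never exceeds $m+m^{0.7}\le2T^\gamma$, contrary to our assumption. ∎

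**Lemma 6.** *An episode that starts with count $n\le T^\gamma$ ends with $\tau\le5n/L$.*

*Proof.* We use induction, and need only consider a closed episode of positive length. Lemma 4(b) applies at its start. If $n\le n_0$, then $w\le2n_0$ and every noisy state has been visited at most $\ell n_0$ times. Then (E3) gives $I\ge n_0^{-0.55}$, so the episode is not closed. Hence $n>n_0$ and $w\sim n$.

By Lemma 3, $I\le n^{-0.6}$, whereas $Y_j\sim z\rho_j/(2\sqrt n)$. Two things follow. First, every $d_j$ plays action 2, in this episode and likewise in all earlier closed episodes. Second, (7) gives $\xi(n)\ge z_t$, so (E4) applies at $n$.

*The length is less than $\zeta n$.* Suppose otherwise. Consider any later regular look with count at most $n+n^{0.7}$, and mark its quantities with primes. Then $m_0'\ge(1+\zeta/2)m_0$. Put
$$f(m)=\frac R{2\sqrt m}\Big(z_t-\frac{\xi_0(m)}{\sqrt R}\Big),\qquad\text{so that}\quad f(m_0)\sim\frac{z\rho}{2\sqrt n}.$$
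By Lemma 4(c),
$$I'-I=f(m_0')-f(m_0)+(1+o(1))\frac{z_{t'}-z_t}{2\sqrt n}+O(n^{-0.6}).$$

- If $m_0'\ge2m_0$, then (E2) gives $f(m_0')\le\frac34f(m_0)$. By Lemma 1(d), the term containing $z_{t'}-z_t$ is at most $(\frac18+o(1))f(m_0)$.
- If $m_0'<2m_0$, then (E4) gives $\ln\frac{f(m_0')}{f(m_0)}\le-\frac13\ln\frac{m_0'}{m_0}\le-\frac\zeta{12}$. Here $t'\le3t$, so the term containing $z_{t'}-z_t$ is $O(1/(\ell\sqrt n))=o(\zeta f(m_0))$.

In both cases $I'\le-n^{-0.55}$. This contradicts Lemma 5, applied with $m=n$ at the end of the episode.

*The episode starts with $\tau<4(K+1)\zeta n$.* Consider the sum in the doubling rule at the end of the episode. Each pair $(d_j,2)$ had been played at least $c_{d_j}\tau-\tilde O(\sqrt n)$ times before the episode. It is played at most $c_{d_j}\zeta n+\tilde O(\sqrt n)$ times within it. If $\tau\ge4(K+1)\zeta n$, these pairs contribute at most $\frac14+o(1)$ in total.

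The state $x$ can be visited only at the first step. It contributes at most $\frac12$, since otherwise the episode would have ended there, with length zero. By Lemmas 3 and 4, every other pair contributes $O(\zeta)$, and $S\zeta\to0$. The sum would thus be less than one, which is impossible.

The episode therefore ends with $\tau\le(4K+5)\zeta n\le5n/L$. ∎

#### Step 4: An episode ends inside the dip

**Lemma 7.** *There is a constant $H''$, independent of $H'$, such that every episode starting with $n<n^*$ ends with count at most $n^*(1+H''/L)$.*

*Proof.* For $n\le n^*/2$, use the doubling rule. For an irregular episode, use Lemma 4(a). Assume now that the episode is regular and $n>n^*/2$.

At any regular look with count $m\in[n^*/L^2,n^*]$, Lemmas 4 and 6 give $w=m(1+O(1/L))$. Together with Lemma 1(d), they give
$$\frac{2\sqrt m}zI=v(m)+O(1/L),\qquad\frac{2\sqrt m}zY_j=(1+o(1))\rho_j.$$
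By (E5) and Lemma 3, there is therefore a constant $H_1\ge2\rho L$ such that, at these looks, every sensor with $\rho_j\ge H_1/L$ obeys
$$\sigma(m)\le\rho_j/1.1\ \Rightarrow\ \pi(d_j)=2,\qquad\sigma(m)\ge1.1\rho_j\ \Rightarrow\ \pi(d_j)=1.$$

Let $\bar\sigma=\max\{\sigma(n),H_1/L\}<0.3$. Choose $j$ with $1.1\bar\sigma\le\rho_j\le1.21\bar\sigma$, and put $n_1=n^*(1-1.4\bar\sigma)^2$. Sensor $j$ plays action 2 in the current episode. It played action 1 in every regular episode that started with count in $[n^*/L^2,n_1]$.

Earlier plays of $(d_j,2)$ thus occurred only in three kinds of episode:

- irregular episodes, of total length $\tilde O(n^{2/3})$;
- episodes starting with count below $n^*/L^2$, of total length $O(n^*/L^2)$;
- episodes starting with count above $n_1$, of total length at most $n-n_1+O(n^*/L)$.

By (E1), $N(d_j,2)\le c_{d_j}(n-n_1+O(n^*/L))$. The doubling rule and (E1) now bound the length of the current episode by $n-n_1+O(n^*/L)$. So it ends with count at most
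$$2n-n_1+O(n^*/L).$$
If $\bar\sigma=\sigma(n)$, then $2n-n_1=n^*(1-1.2\bar\sigma+0.04\bar\sigma^2)\le n^*$. Otherwise $2n-n_1\le n^*(1+2.8H_1/L)$. ∎

To finish, choose $H'=H''+1$. By Lemma 7, the first look with count at least $n^*$ has count $m\le n^*(1+H''/L)\le T^\gamma$. Consider any regular look from then on with count $n\le m+m^{0.7}$. By (E5), it has $v(n)\le-2\rho$. By Lemma 4(c),
$$\frac{2\sqrt n}zI\le-2\rho+(1+o(1))\rho .$$
Hence $I\le-m^{-0.55}$ at all these looks. This contradicts Lemma 5 and proves Proposition 1. ∎

### A.3 Proof of Theorem 2

We use the regret decomposition of [3], but require coverage of only polynomially many sets.

Let $(h^*,\pi^*)$ solve the average-reward optimality equation. For each state $s'$, let $f_{s'}$ be $-3$ times the least expected hitting time of $s'$, and let $\pi_{s'}$ be a policy attaining it. For each of these $S+1$ pairs $(f,\pi)$, consider the probabilities $p(\{f>y\}\,|\,s,\pi(s))$ over all states $s$ and nontrivial level sets. Together with the mean rewards of $\pi^*$, these are at most $S^3$ Bernoulli means.

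Apply Proposition 2 to each, with $N=T$ and $\alpha=\alpha_{t_0}$, where $t_0=\lceil\sqrt T\rceil$. We have $\ln(T+1)\le2\ln(2t_0)$ and $\ln(1/\alpha)\le\ln\Gamma+2\ln\ln(16t_0)$. The total failure probability is thus at most
$$8S^3(2\ln\Gamma+7)/\Gamma\le8S^3/\sqrt\Gamma=\delta/4.$$

Outside this event, every episode starting at a round $t_k\ge t_0$ satisfies
$$\mathcal Th^*\ge V^*+h^*,\qquad\mathcal Tf_{s'}(s)\ge3+f_{s'}(s)\quad(s\ne s').$$
Let $g=\max(\mathcal Tu-u)\le2$. The operator $\mathcal T$ is monotone and commutes with adding constants. Hence, for any $f$, we have $\mathcal Tf-f\le g$ at a maximizer of $f-u$. Taking $f=h^*$ gives $g\ge V^*$. Taking $f=f_{s'}$ shows that $f_{s'}-u$ is maximized at $s'$, so $\mathrm{sp}(u)\le3D$.

Let $\Lambda=C_0(S+\ln(SA\ln(2T)/\delta))$, with $C_0$ a large absolute constant. Apply Hoeffding's maximal inequality on dyadic ranges. With probability at least $1-\delta/4$, all empirical rewards and subset frequencies based on $n\le T$ samples are within $\sqrt{\Lambda/n}$ of their means. The quantiles exceed the empirical values by at most $\sqrt{\Lambda/n}$. By (1), each round of such an episode satisfies
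$$V^*-r(s_t,a_t)\le\frac1{\sqrt{t_k}}+8D\sqrt{\frac\Lambda{\max\{1,N(s_t,a_t)\}}}+\big[p(\cdot|s_t,a_t)\cdot u-u(s_{t+1})\big]+\big[u(s_{t+1})-u(s_t)\big].$$

An episode lasts at most $t_k$ rounds. So the first terms, and the episodes starting before $t_0$, contribute $O(\sqrt T)$. By the doubling rule and Cauchy–Schwarz, the second terms sum to $O(D\sqrt{\Lambda SAT})$. By Azuma's inequality, the third terms sum to $O(D\sqrt{T\Lambda})$ with probability at least $1-\delta/4$. The last terms telescope to at most $3D$ per episode, and (3) bounds the number of episodes by $O(\sqrt{SAT})$. ∎

### A.4 Useful Results

*Proof of Proposition 2.* We may assume $0<\mu<1$. Suppose $U_\alpha(m,n)<\mu$, and put
$$F=\mathbb P(X_n\le m),\quad b=\mathbb P(X_n=m),\quad k=n\mu-m,\quad d=\mathbb E[n\mu-X_n\mid X_n\le m].$$
Fact 1 gives $F\le\alpha$ and $0<k\le d$. De Moivre's identity, which follows by induction on $m$, states that $Fd=\mu(n-m)b$.

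Conditioned on $\{X_n\le m\}$, the sample has relative entropy $\ln(1/F)$ from the product law, and each of its marginals has mean $\mu-d/n$. Superadditivity of relative entropy gives
$$\ln\frac1F\ge n\,\mathrm{kl}\Big(\mu-\frac dn,\mu\Big)\ge\frac{d^2}{2\mu(n(1-\mu)+d)}.$$
Consequently,
$$bk=\frac{Fd}\mu\cdot\frac k{n(1-\mu)+k}\le\frac{Fd^2}{\mu(n(1-\mu)+d)}\le2F\ln\frac1F .$$
Since $b\le F\le\alpha\le1/4$, we obtain $b(k+3)\le\alpha(2\ln(1/\alpha)+3)$.

Consider the nonnegative martingale
$$Z_n=\int_0^\mu\Big(\frac\theta\mu\Big)^{X_n}\Big(\frac{1-\theta}{1-\mu}\Big)^{n-X_n}\frac{d\theta}{\mu-\theta+1/N},\qquad Z_0\le\ln(N+1).$$
On $\{X_n=m\}$, with $\theta\sim\mathrm{Beta}(m+1,n-m+1)$,
$$Z_n=\frac1b\,\mathbb E\left[\frac{\mathbf 1\{\theta\le\mu\}}{(n+1)(\mu-\theta+1/N)}\right].$$
Fact 1 gives $\mathbb P(\theta>\mu)\le F\le\frac14$ and $\mathbb P(\theta\ge\frac m{n+1})\ge\frac12$. For $\theta\in[\frac m{n+1},\mu]$ and $n\le N$, the denominator is at most $k+3$. Thus $Z_n\ge1/(4b(k+3))$, and Ville's inequality completes the proof. ∎

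## B Previously Known Results

We write $\mathrm{kl}(a,b)=\int_a^b\frac{y-a}{y(1-y)}\,dy$ for the Bernoulli relative entropy.

**Fact 1 (Beta and Binomial laws).** For integers $0\le m<n$,
$$\mathbb P(\mathrm{Beta}(m+1,n-m)>p)=\mathbb P(\mathrm{Binom}(n,p)\le m).$$
This probability is at least $1/2$ when $p=m/n$ [15]. For $1\le m\le n-2$ and $0<p<1$, it lies between $\Phi(\phi(\frac mn))$ and $\Phi(\phi(\frac{m+1}n))$, where $\phi(y)=\mathrm{sgn}(y-p)\sqrt{2n\,\mathrm{kl}(y,p)}$ [16].

**Fact 2 (Strong approximation [17]).** A simple random walk $W$ can be coupled with a standard Brownian motion $B$ so that $\max_{m\le T}|W(m)-B(m)|\le C\ln T$ with probability at least $1-1/T$. Here $C$ is an absolute constant.

**Fact 3 (Consequences of the reflection principle).** A standard Brownian bridge on $[0,1]$ crosses the line with endpoint heights $h_0,h_1>0$ with probability $e^{-2h_0h_1}$. Also, for $a>0$ and $b\ge1$,
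$$\mathbb P\Big(\max_{a\le m\le2a}|B(m)|/\sqrt m\ge b\Big)\le Cb^2e^{-b^2/2}.$$
The second statement follows by applying the reflection principle on each of $\lceil b^2\rceil$ equal subintervals.
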